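\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\def\s{\sigma}
\def\eps{\varepsilon}
\def\E{{\bf E}}
\def\R{{\mathbb R}}
\def\I{{\mathcal I}}
\def\CC{{\mathcal C}}
\def\II{\mbox{\bf 1}}

\begin{document}

\mainmatter

\title{Investment Thresholds as Functions\\ of the Discount Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Investment Thresholds as Functions of the Discount Rate}
\authorrunning{Investment Thresholds as Functions of the Discount Rate}
\institute{}
\maketitle

\begin{abstract}
A project whose value is a one-dimensional diffusion with continuous coefficients can be started at a fixed cost. We ask how the optimal investment threshold can depend on the discount rate, and what this dependence reveals about the volatility. For a given drift we find necessary and sufficient conditions for a continuously differentiable curve, defined on a half-line of rates, to consist of optimal thresholds. The volatility below the cost is arbitrary, apart from its limit at the cost. Once it is chosen, the curve determines the volatility up to the largest threshold. A real analytic volatility is determined everywhere. For a process without drift we add the curve of abandonment thresholds and obtain a one-to-one correspondence, with no growth conditions. In particular, if the salvage value equals the cost, the two curves determine the volatility of such a process on the whole state space.
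\end{abstract}

\section{Introduction}

The basic recommendation of real options theory is to postpone an irreversible investment until the present value $X_t$ of the project exceeds its cost $I$ by a certain margin (see \cite{MS}, \cite{DP}). The margin depends on the discount rate $\rho$. For geometric Brownian motion, for example, the threshold is $I\beta/(\beta-1)$, where $\beta=\beta(\rho)$ is a root of a quadratic equation.

For a general diffusion, Arkin and Slastnikov \cite{AS} gave necessary and sufficient conditions for a threshold to be optimal at a given rate (see also \cite{Al}, \cite{CM}). Two of their conditions involve a fundamental solution of a differential equation. The third is an explicit inequality between the drift and the rate, and it does not contain the volatility.

Suppose now that the same project is offered to investors with different discount rates. Their thresholds form a curve $\rho\mapsto P(\rho)$. A more patient investor waits longer \cite{QS}, so the curve should decrease, and it has to respect the drift inequality of \cite{AS}. Are there any other restrictions on it? And how much of the volatility can be recovered from it?

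We show that, for a continuously differentiable curve and a known drift, the only other restriction concerns the leading term as $\rho\to\infty$. The curve carries half of the information about the volatility. The part below $I$ can be chosen freely, subject to continuity at $I$, and the part between $I$ and the largest threshold is then determined. For a process without drift, the missing half is supplied by the thresholds for selling the project at the price $I$. In that case we describe all pairs of curves that occur, and prove that each pair comes from exactly one volatility.

The inverse stopping problems known to us keep the discount rate fixed. Alfonsi and Jourdain \cite{AJ} obtain a one-to-one correspondence between local volatilities and exercise boundaries of perpetual options, regarded as functions of the strike. They also find that calls and puts give complementary information. Ekstr\"om and Hobson \cite{EH}, Hobson and Klimmek \cite{HK} and Klimmek \cite{Kl} construct diffusions from the values of stopping problems with a parameter in the payoff. Our critical rate below is an analogue of the indifference index of \cite{Kl}. In these papers all problems of the family share one differential equation, and the volatility is read off from its solution. When $\rho$ varies, each point of the curve belongs to a different equation, and the relation between the data and the volatility is nonlocal. The problem also differs from Krein's inverse problem for a string \cite{KK}, in which the logarithmic derivative of the solution is known at one point for all $\rho$. Here it is known at each point for only one $\rho$.

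The closest work in method is that of Lassaut, Larsen, Sofianos and Wallet \cite{LLSW}. They prove that a radial Schr\"odinger potential is determined by one zero of the regular solution, as a function of the energy. We borrow their passage from a Wronskian identity to a Volterra equation. That equation is singular at the origin, and for this reason they assume the potential to be constant near the origin. We need no such assumption, we characterize the admissible data, and in the driftless case we treat a two-sided problem which is not of Volterra type.

Section 2.1 contains the assumptions and some properties of fundamental solutions. In Section 2.2 smooth pasting along a curve is rewritten as a fixed point equation. Section 2.3 characterizes the curves of investment thresholds and treats analytic volatilities. In Section 2.4 we prove the main result, the correspondence for investment and abandonment thresholds.

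\section{Inverse Investment Timing Problem}

An investor with discount rate $\rho>0$ solves the problem
\begin{equation}\label{inv}
\E^x (X_\tau-I)e^{-\rho\tau}\II_{\{\tau<\infty\}}\to\max_\tau ,
\end{equation}
where $\tau$ runs over all stopping times. We call a threshold $p$ \emph{optimal at the rate} $\rho$ if $\tau_p=\inf\{t\ge0: X_t\ge p\}$ solves (\ref{inv}) for every interior initial state $x$. In the inverse problem the cost, the drift and the optimal thresholds are given, and the volatility is unknown.

\subsection{Assumptions and Fundamental Solutions}

Let $\I=(l,r)$, where $-\infty\le l<I<r\le\infty$, and let
$$
dX_t=a(X_t)\,dt+\s(X_t)\,dW_t
$$
in $\I$. The drift $a$ is continuous, and a \emph{volatility} $\s$ is a positive continuous function on $\I$. Neither depends on $\rho$. A finite end point, if it is reached, is absorbing. At an infinite one the process is killed.

Theorems and examples are stated for a general $I$. \emph{In lemmas, proofs and the formulas which prepare them, we shift the origin so that $I=0$.}

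Put $w=2/\s^2$. In the proofs we also admit measurable positive $w$ such that $w$ and $1/w$ are locally bounded in $\I$, and call them \emph{weights}. Each weight defines a regular diffusion. There is a positive increasing solution $\psi(\cdot,\rho)$ of
\begin{equation}\label{ode}
\psi''=w(\rho\psi-a\psi')\quad\mbox{a.e.},\qquad \psi(0,\rho)=1,
\end{equation}
with absolutely continuous derivative, for which $\E^y e^{-\rho\tau_x}=\psi(y,\rho)/\psi(x,\rho)$ when $y<x$ (see \cite{BS}, \cite[Section 5.5]{KS}). In particular, for $x\ge0$ the restriction of $\psi$ to $(l,x]$ depends only on the coefficients on $(l,x]$. For functions of $(x,\rho)$, a prime denotes the derivative in $x$ and a subscript $\rho$ the derivative in $\rho$. Let
$$
z=\frac{\psi'}{\psi},\qquad \eps=\frac{\rho z_\rho}{z},\qquad G(x)=\exp\int_0^x aw\,dy .
$$
Since $(\psi'G)'=\rho w\psi G$, we have $z>0$.

We use the following criterion \cite[Theorem 2]{AS}.\footnote{Its proof rests on It\^o's formula and Fatou's lemma for a nonnegative majorant, and after localization it is not affected by killing.} For continuous coefficients, $p\in\I$ is optimal at the rate $\rho$ if and only if
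\begin{align}
& x/\psi(x,\rho)\le p/\psi(p,\rho)\quad\mbox{for } x<p, \label{c1}\\
& p\,z(p,\rho)=1, \label{c2}\\
& a(x)\le\rho x\quad\mbox{for } x>p. \label{c3}
\end{align}
Equality (\ref{c2}) is the smooth-pasting condition.

\begin{lemma}\label{basic}
For every weight, $z$ and $z_\rho$ are jointly continuous, $z$ is concave in $\rho$, and $0<\eps<1$. Moreover, $z'=w(\rho-az)-z^2$ and
\begin{equation}\label{id}
(z_\rho\psi^2G)'=w\psi^2G,\qquad \bigl((z-\rho z_\rho)\psi^2G\bigr)'=(\psi')^2G .
\end{equation}
\end{lemma}

\begin{proof}
For $y<x$ the ratio $\psi(y,\rho)/\psi(x,\rho)$ is a Laplace transform, so it is smooth, nonincreasing and log-convex in $\rho$. Write $\psi=u_1+z(0,\rho)u_2$, where $u_1,u_2$ solve the equation in (\ref{ode}) with Cauchy data $(1,0)$ and $(0,1)$ at $0$. Evaluation at a point $x>0$ shows that $z(0,\cdot)$ is smooth. The regularity now follows from smooth dependence of solutions on a parameter. The equation for $z$ is (\ref{ode}) rewritten. It gives $z_\rho'=w-(aw+2z)z_\rho$, and hence (\ref{id}).

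The integral $\int_y^xz=-\log \E^ye^{-\rho\tau_x}$ is concave and nondecreasing in $\rho$, and so is $z$. As $z$ is positive, both $z_\rho$ and $z-\rho z_\rho$ are nonnegative throughout $\I$. By (\ref{id}) they are positive. \qed
\end{proof}

The next lemma is a simple version of the continuity theorem for strings \cite{Ka}. We write $w_n\rightharpoonup w$ for weak* convergence in $L^\infty$ of each compact subinterval.

\begin{lemma}\label{cont}
Let $a_n$ be drifts and $w_n$ weights on intervals $\I_n$, and let $w$ be a weight on $\I$. Assume that $w_n\rightharpoonup w$, and that either

{\rm (a)} $\I_n=\I$ and $a_n=0$; or

{\rm (b)} $\I=\R$, each compact set lies in $\I_n$ for large $n$, and $a_n\to0$ locally uniformly.

\noindent Then $\psi_n,z_n,\eps_n$ converge, locally uniformly in $(x,\rho)$, to the functions $\psi,z,\eps$ which correspond to the weight $w$ and zero drift.
\end{lemma}

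\begin{proof}
Let $\rho_n\to\rho>0$, and fix $b>0$ with $-b\in\I$. On $[-b,0]$ we have $0<\psi_n\le1$, so $0<\psi_n'\le1/b$ at some point of this interval. By Gronwall's inequality, $\psi_n,\psi_n',\psi_n''$ are locally uniformly bounded. Any subsequential limit $u$ in $C^1_{\rm loc}$ is a nonnegative nondecreasing solution of $u''=\rho wu$ with $u(0)=1$.

The function $(u-\psi)^2$ is convex, bounded on $(l,0]$, and zero at $0$. If $l$ is finite, it also tends to zero at $l$. Indeed, we are then in case (a), and without drift
\begin{equation}\label{left}
\psi(x,\rho)\le{\bf P}^x(\tau_0<\infty)=(x-l)/|l|,\qquad l<x<0,
\end{equation}
for every weight. Whether or not $l$ is finite, it follows that $u=\psi$ on $(l,0]$, and hence on $\I$. This proves the convergence of $\psi_n$ and $z_n$. The derivatives of $z_n$ in $\rho$ converge locally uniformly because $z_n$ is concave in $\rho$ and $z_\rho$ is continuous. \qed
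\end{proof}

Case (b) will be used for rescaled processes. The process $(X_{\lambda^2t}-y)/\lambda$ has weight $w(y+\lambda\,\cdot)$ and drift $\lambda a(y+\lambda\,\cdot)$. Its functions $z$ and $\eps$ at the point $(t,s)$ are
$$
\lambda z(y+\lambda t,s/\lambda^2)\qquad\mbox{and}\qquad\eps(y+\lambda t,s/\lambda^2).
$$
A constant weight on $\R$ with zero drift has $z=\sqrt{\rho w}$ and $\eps=1/2$. Taking convergent $y_n$ and $\lambda_n=\rho_n^{-1/2}\to0$, we find that for \emph{continuous} $w$
\begin{equation}\label{asym}
\frac{z(x,\rho)}{\sqrt{\rho w(x)}}\to1,\qquad \eps(x,\rho)\to\frac12\qquad(\rho\to\infty),
\end{equation}
locally uniformly in $x$.

Finally, for two weights $w_1,w_2$ and a common drift, (\ref{ode}) gives
\begin{equation}\label{wr}
\bigl(G_1\psi_1\psi_2\,(z_1-z_2)\bigr)'=\rho\,(w_1-w_2)K,\qquad K=G_1\psi_1\psi_2\Bigl(1-\frac{az_2}{\rho}\Bigr).
\end{equation}

\subsection{Smooth Pasting and the Critical Rate}

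Since $z_\rho>0$, for each $x>0$ there is at most one number $R(x)$ such that
\begin{equation}\label{crit}
x\,z(x,R(x))=1 .
\end{equation}
We call it the \emph{critical rate} at $x$. The following lemma turns (\ref{crit}) into an equation for $w$.

\begin{lemma}\label{fix}
Let the weight $w$ be continuous on $(0,b]\subset\I$, and let $R\in C^1(0,b]$ be positive with $R(0+)=\infty$. Then {\rm(\ref{crit})} holds on $(0,b]$ if and only if
\begin{equation}\label{fp}
w(x)\bigl(xR(x)-a(x)\bigr)=-\eps(x,R(x))\,\frac{R'(x)}{R(x)},\qquad 0<x\le b .
\end{equation}
\end{lemma}

\begin{proof}
Put $g(x)=1/z(x,R(x))$. By Lemma \ref{basic}, $g'=1-wg(Rg-a)-g\eps R'/R$, that is,
$$
(g-x)'=-wgR\,(g-x)-g\bigl[w(xR-a)+\eps R'/R\bigr].
$$
So $g=x$ implies (\ref{fp}). Conversely, under (\ref{fp}) the function $|g-x|$ is nonincreasing. Choose $y_n\downarrow0$ so that, with $\lambda_n=R(y_n)^{-1/2}$, the weights $w(y_n+\lambda_n\,\cdot)$ converge weak*. The limit is a weight on $\R$. By Lemma \ref{cont}, $\lambda_n/g(y_n)$ has a positive limit. Hence $g(y_n)-y_n\to0$, and $g=x$ on $(0,b]$. \qed
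\end{proof}

A solution of (\ref{fp}) will be found by a compactness argument, which gives no continuity at the origin. This continuity will come from the next lemma.

\begin{lemma}\label{origin}
Let a weight $w$ have a left limit $w_0$ at $0$. Suppose that {\rm(\ref{crit})} holds for small $x>0$, and that $x^2R(x)\to1/w_0$ as $x\downarrow0$. Then $\eps(x,R(x))\to1/2$ as $x\downarrow0$.
\end{lemma}

\begin{proof}
Every sequence $\lambda_n\downarrow0$ has a subsequence along which $w(\lambda_n\,\cdot)\rightharpoonup w_1$, where $w_1$ is a weight on $\R$ equal to $w_0$ on $(-\infty,0)$. By Lemma \ref{cont}, the weight $w_1$ with zero drift has the critical rate $1/(w_0t^2)$ at each $t>0$. So does the constant weight $w_2=w_0$.

Put $\Delta(x)=\int_0^x(w_1-w_2)$, fix $t>0$ and take $\rho=1/(w_0t^2)$. Then $z_1=z_2$ at both $0$ and $t$, and (\ref{wr}) gives $\int_0^t\Delta'K=0$. Here $K=\psi_1\psi_2$ increases and $K(0)=1$. Integrating by parts, we obtain
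$$
|\Delta(t)|\le\bigl(1-1/K(t)\bigr)\max_{[0,t]}|\Delta| .
$$
Applied at a maximum point of $|\Delta|$ on an arbitrary interval $[0,b]$, this shows that $\Delta=0$. Thus $w_1=w_0$ a.e., and by Lemma \ref{cont}, $\eps(\lambda_n,R(\lambda_n))\to1/2$ along the subsequence. \qed
\end{proof}

\subsection{Curves of Investment Thresholds}

We say that a volatility \emph{generates} a curve $P:[\rho_0,\infty)\to\I$ if $P(\rho)$ is optimal at the rate $\rho$ for every $\rho\ge\rho_0$.

\begin{theorem}\label{one}
Let $a$ be a continuous drift on $\I$, let $\s_-$ be positive and continuous on $(l,I]$, and let $P:[\rho_0,\infty)\to\I$ be continuously differentiable, $\rho_0>0$. Then $\s_-$ extends to a volatility which generates $P$ if and only if the following conditions hold:
\begin{align}
& P'(\rho)<0\ \mbox{ and }\ a(P(\rho))<\rho\,(P(\rho)-I)\quad\mbox{for }\rho\ge\rho_0; \label{p1}\\
& a(x)\le\rho_0\,(x-I)\quad\mbox{for } x>P(\rho_0); \label{p2}\\
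& P(\rho)\to I\ \mbox{ and }\ \rho^{3/2}P'(\rho)\to-\frac{\s_-(I)}{2\sqrt2}\quad\mbox{as }\rho\to\infty. \label{p3}
\end{align}
The extension is unique on $[I,P(\rho_0)]$. Beyond $P(\rho_0)$ any positive continuous continuation may be taken.
\end{theorem}

\begin{proof}
Put $\bar p=P(\rho_0)$ and $w_0=2/\s_-^2(0)$.

i) \emph{Necessity.} By (\ref{c2}), $Pz(P,\rho)=1$, so $P>0$. Differentiation in $\rho$ gives
\begin{equation}\label{dP}
w(P)\bigl(\rho P-a(P)\bigr)\,\rho P'=-\eps(P,\rho)<0 .
\end{equation}
By (\ref{c3}) and continuity, $\rho P-a(P)\ge0$. Hence (\ref{p1}) holds. Condition (\ref{p2}) is (\ref{c3}) at $\rho_0$. Since $P$ stays in $[0,\bar p]$, (\ref{asym}) shows that $P\sqrt{\rho w(P)}\to1$. Therefore $P\to0$, and (\ref{dP}) gives $\rho^{3/2}P'\to-1/(2\sqrt{w_0})$, which is (\ref{p3}).

\smallskip
ii) \emph{Existence.} Assume (\ref{p1})--(\ref{p3}), and let $R\in C^1(0,\bar p]$ be the inverse of $P$. By (\ref{p3}),
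\begin{equation}\label{Ras}
x^2R(x)\to1/w_0,\qquad -xR'(x)/R(x)\to2\qquad(x\downarrow0).
\end{equation}
The function $v=-R'/\bigl(R\,(xR-a)\bigr)$ is thus positive and continuous on $(0,\bar p]$, and $v(0+)=2w_0$. Equation (\ref{fp}) reads $w=Tw$, where
$$
(Tw)(x)=v(x)\,\eps(x,R(x))
$$
and $\eps$ is computed from $w$.

Let $\CC=\{w\in L^\infty(0,\bar p):0\le w\le v\}$. This set is convex, and it is compact and metrizable in the weak* topology. On $(l,0]$ the function $\psi$ is fixed by $\s_-$. For $w\in\CC$, continue it to $[0,\bar p]$ by (\ref{ode}). Even if $w$ vanishes somewhere, $\psi$ and $\psi'$ stay positive and (\ref{id}) holds, so $0<\eps<1$. Hence $T$ maps $\CC$ into itself.

If $w_n\rightharpoonup w$ in $\CC$, then $G_n\to G$ uniformly. For each $\rho$ we also have $\psi_n\to\psi$ in $C^1[0,\bar p]$, by the Arzel\`a--Ascoli theorem and uniqueness for the Cauchy problem. The first identity in (\ref{id}) then gives the convergence of $z_\rho$. So $Tw_n\to Tw$ pointwise and boundedly, and $T$ is weak* continuous. By the Schauder--Tychonoff theorem it has a fixed point $w$. We take its version $Tw$, which is positive and continuous on $(0,\bar p]$.

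This $w$ is bounded away from zero near the origin. Indeed, by (\ref{id}),
$$
\eps(x,\rho)\ge\frac{\eps(0,\rho)\cdot xz(0,\rho)}{\psi(x,\rho)\cdot x\psi'(x,\rho)\cdot G(x)} .
$$
Take $\rho=R(x)$ and let $x\downarrow0$. The numerator depends only on $\s_-$, and it tends to $1/2$ by (\ref{asym}) and (\ref{Ras}). The denominator is bounded, because $t\mapsto\psi(xt,\rho)$ solves on $[0,1]$ a linear equation whose coefficients and Cauchy data are bounded uniformly in $x$.

Extend $w$ by $2/\s_-^2$ to the left, and by any positive continuous continuation to the right. We obtain a weight. Lemma \ref{fix} gives (\ref{crit}), and Lemma \ref{origin} gives $w(0+)=v(0+)/2=w_0$. So $\s=\sqrt{2/w}$ is a volatility.

It remains to check (\ref{c1})--(\ref{c3}) for $p=P(\rho)$. Condition (\ref{c2}) is (\ref{crit}). For $0<x<p$ we have $\rho<R(x)$, so $(x/\psi)'=(1-xz)/\psi>0$. For $x\le0$ inequality (\ref{c1}) is obvious. Finally, $a(x)<R(x)x<\rho x$ on $(p,\bar p]$, and (\ref{p2}) covers $x>\bar p$.

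\smallskip
iii) \emph{Uniqueness.} Let two extensions with weights $w_1,w_2$ generate $P$, and put $f=w_1-w_2$. For $\rho=R(p)$ we have $z_1=z_2$ at $0$ and at $p$. So (\ref{wr}) gives $\int_0^pf(x)K(x,R(p))\,dx=0$ for $0<p\le\bar p$. By (\ref{p1}), $K(p,R(p))>0$. Differentiating in $p$, we get
$$
f(p)=\int_0^1k(p,t)f(pt)\,dt,\qquad k(p,t)=-\frac{pR'(p)\,K_\rho(pt,R(p))}{K(p,R(p))}.
$$
Let $p\downarrow0$ and $\rho=R(p)$. By (\ref{asym}) and (\ref{Ras}), at the point $(pt,\rho)$ and locally uniformly in $t$,
\begin{equation}\label{lim}
pz_i\to1,\qquad\psi_i\to e^t,\qquad \rho\,(\log\psi_i)_\rho=\int_0^{pt}\eps_iz_i\,dx\to\frac t2 .
\end{equation}
Also $G_1\to1$, while $z_2/\rho$ and $\rho\,(z_2/\rho)_\rho=(\eps_2-1)z_2/\rho$ tend to zero. Hence $K\to e^{2t}$ and $\rho K_\rho\to te^{2t}$, and
$$
\int_0^1|k(p,t)|\,dt\to\int_0^12te^{2t-2}\,dt=\frac{1+e^{-2}}2<1 .
$$
Consequently $f=0$ on some interval $[0,p_1]$, $p_1>0$. On $[p_1,\bar p]$ we have $|f(p)|\le C\int_0^p|f|$, and Gronwall's inequality completes the proof. \qed
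\end{proof}

\begin{remark}
Although the curve alone does not determine the volatility, it bounds it from below. By (\ref{dP}) and $\eps<1$, every volatility which generates $P$ satisfies
$$
\s^2(P(\rho))>2\rho\,|P'(\rho)|\,\bigl[\rho\,(P(\rho)-I)-a(P(\rho))\bigr].
$$
\end{remark}

The freedom in the choice of $\s_-$ disappears in the analytic class.
\medskip

\noindent{\bf Statement 1.} {\it For a given continuous drift, a continuously differentiable curve on $[\rho_0,\infty)$ is generated by at most one volatility that is real analytic in $\I$.}

\begin{proof}
Suppose that there are two. Then $w_1(x)-w_2(x)\sim\gamma x^n$ as $x\to0$, for some $\gamma\ne0$ and an integer $n\ge0$. Fix $b>0$ with $-b\in\I$, put $p=P(\rho)$, and integrate (\ref{wr}) over $[-b,p]$. The boundary term at $p$ vanishes. By (\ref{asym}), for large $\rho$ the functions $pz_i$ lie between two positive constants on $[-b,p]$. So the boundary term at $-b$ is $O(e^{-c/p})$, and $|K(pt,\rho)|\le Ce^{ct}$ for $-b/p\le t\le1$, with some $c>0$. Divide by $\gamma\rho p^{n+1}$ and let $\rho\to\infty$. By (\ref{lim}) and dominated convergence,
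$$
0=\int_{-\infty}^1t^ne^{2t}\,dt=\frac{(-1)^n\,n!\,e^2}{2^{n+1}}\sum_{j=0}^n\frac{(-2)^j}{j!}.
$$
For $j\ge1$ the number $j!$ is not divisible by $2^j$. Hence every term of the sum except the first, which equals $1$, is a fraction with even numerator and odd denominator. Such a sum cannot vanish. \qed
\end{proof}

\begin{example}
Let $\I=(0,\infty)$ and $a(x)=\alpha x$ with $\alpha\ge0$. For $\rho>\alpha$, geometric Brownian motion with $\s(x)=\nu x$ has the threshold $P(\rho)=I\beta/(\beta-1)$, where $\beta>1$ solves $\frac12\nu^2\beta(\beta-1)+\alpha\beta=\rho$. Apply Theorem \ref{one} and let $\rho_0\downarrow\alpha$, so that $P(\rho_0)\to\infty$. We see that \emph{every} positive continuous function on $(0,I]$ with the value $\nu I$ at $I$ has exactly one extension to a volatility with these same thresholds for all $\rho>\alpha$. By Statement 1, the only analytic volatility among them is $\nu x$.
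\end{example}

\subsection{Investment and Abandonment Thresholds}

From now on $a=0$. Along with (\ref{inv}) consider the separate problem of an owner who may give up the project for a salvage value $S$, where $l<S\le I$:
\begin{equation}\label{ab}
\E^x(S-X_\tau)e^{-\rho\tau}\II_{\{\tau<\infty\}}\to\max_\tau .
\end{equation}
The reflection $x\mapsto S+I-x$ turns (\ref{ab}) into a problem of the form (\ref{inv}). Thus every definition and result above has a mirror image for the rules $\inf\{t\ge0:X_t\le q\}$, $q<S$.

Let $\s$ be a volatility. Without drift $\psi$ is convex, and $x\psi'-\psi$ increases for $x>0$. So (\ref{c2}) implies (\ref{c1}) and (\ref{c3}). Moreover, the critical rate exists at each $p\in(0,r)$. Indeed, $z(p,\rho)\to\infty$ as $\rho\to\infty$, whereas for $p<y<r$
$$
z(p,\rho)\le\frac{1/\E^pe^{-\rho\tau_y}-1}{y-p}\longrightarrow\frac1{p-l}<\frac1p\qquad(\rho\downarrow0).
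$$
In the original coordinates, each level $p>I$ is therefore an optimal investment threshold at exactly one rate $R(p)$. Likewise, each $q<S$ is an optimal abandonment threshold at exactly one rate $R(q)$. Knowing the two threshold curves means knowing $R$ on $\I\setminus[S,I]$.

\begin{theorem}\label{two}
Let $a=0$ and $l<S\le I<r$. For every volatility $\s$ there is a unique positive continuous function $v$ on $\I$ such that
\begin{align}
&\frac1{R(p)}=\int_I^p(y-I)\,v(y)\,dy\quad\mbox{for } I<p<r; \label{v1}\\
&\frac1{R(q)}=\int_q^S(S-y)\,v(y)\,dy\quad\mbox{for } l<q<S; \label{v2}\\
&v(x)=4/\s^2(x)\quad\mbox{for } S\le x\le I. \label{v3}
\end{align}
The map $\s\mapsto v$ is a bijection of the set of positive continuous functions on $\I$ onto itself. In particular, if $S=I$, then the two threshold curves determine $\s$ on the whole of $\I$.
\end{theorem}

We first prove uniqueness. It is needed for all weights, because it also enters the proof of existence.

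\begin{lemma}\label{uniq}
Let $a=0$, and let weights $w_1,w_2$ coincide a.e.\ on $[S,0]$. Suppose that they have a common critical rate $R(x)$ at each $x\in\I\setminus[S,0]$, and that $R$ does not increase as $x$ moves away from $[S,0]$. Then $w_1=w_2$ a.e.
\end{lemma}

\begin{proof}
Let $D(x)$ be the distance from $x$ to $[S,0]$. Let $\omega=w_1+w_2$ outside $[S,0]$ and $\omega=0$ on $[S,0]$. Put $\Delta(x)=\int_0^x(w_1-w_2)$ and, for $c>0$,
$$
M(x)=\Bigl|\int_0^x\omega\Bigr|,\qquad M_c(x)=\Bigl|\int_0^x\frac{D\,\omega}{D+c}\Bigr|,\qquad U(x)=\Bigl|\int_0^xD\,\omega\Bigr| .
$$
Set $M_0=M$. Clearly $|\Delta|\le M$. We show that $\Delta$ has a mean value property, and then apply a maximum principle with these functions as barriers.

\smallskip
i) \emph{Mean values.} Fix $p>0$, and let $\rho=R(p)$, $K=\psi_1\psi_2$, $\zeta_i=\psi_i'(0)$. Integrate the equalities $\psi_i''=\rho w_i\psi_i$ and $(x\psi_i'-\psi_i)'=\rho xw_i\psi_i$. Together with (\ref{crit}) they give
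$$
\rho\int_l^0w_i\psi_i\le\zeta_i,\qquad\rho\int_l^0|x|\,w_i\psi_i\le1,\qquad\rho\int_0^px\,w_i\psi_i=1 .
$$
On $(l,0)$ we have $\psi_j\le1$ and $D\le|x|$. On $(0,p)$ we have $\psi_j\ge1+\zeta_jx>1$. If $0\le c\le1/\max(\zeta_1,\zeta_2)$, then also $\psi_j\ge\zeta_j(x+c)$ there. For such $c$ it follows that
\begin{equation}\label{bal}
\int_l^0D\omega K\le\frac2\rho<\int_0^pD\omega K,\qquad
\int_l^0\omega K\le\frac{\zeta_1+\zeta_2}\rho\le\int_0^p\frac{D\,\omega}{D+c}K .
\end{equation}
The Wronskian $\psi_1'\psi_2-\psi_1\psi_2'$ vanishes at $p$. It also tends to zero at $l$. Indeed, all four factors are bounded near $l$; if $l$ is finite then $\psi_i(l+)=0$ by (\ref{left}), and otherwise $\psi_i'(l+)=0$. So (\ref{wr}) gives $\int_l^p\Delta'K=0$.

Let $\mu_p$ be the probability measure on $[l,p]$ with distribution function $K(x)/K(p)$. It has a positive density on $(l,p)$. For a locally absolutely continuous $F$ with $\int_l^p|F'|K<\infty$, Fubini's theorem gives
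$$
F(p)-\mu_p(F)=\frac1{K(p)}\int_l^pF'K,\qquad\mbox{where }\ \mu_p(F)=\int F\,d\mu_p .
$$
(If $\mu_p$ has an atom at $l$, then $F(l+)$ is finite and serves as $F(l)$.) Let $N_c$ equal $M$ on $(l,0]$ and $M_c$ on $(0,r)$. By (\ref{bal}), the formula applies to $\Delta$, $U$ and $N_c$, and it yields
\begin{equation}\label{mean}
\Delta(p)=\mu_p(\Delta),\qquad U(p)>\mu_p(U),\qquad N_c(p)\ge\mu_p(N_c).
\end{equation}
By reflection, for each $q<S$ there is a probability measure $\mu_q$ on $[q,r]$ with the mirror properties.

It is enough to prove that $\Delta\le0$, since $w_1$ and $w_2$ may be exchanged. The ratio $U/M$ is an average of $D$, and it increases as $x$ moves away from $[S,0]$. There are two cases.

\smallskip
ii) \emph{Suppose that $U/M\to\infty$ at both ends of $\I$.} For $\eta>0$ the function $\Delta-\eta U$ is negative near both ends and zero on $[S,0]$. If it were positive somewhere, it would attain its maximum outside $[S,0]$. This contradicts (\ref{mean}) or its mirror image. Letting $\eta\downarrow0$, we get $\Delta\le0$.

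\smallskip
iii) \emph{Suppose that $U/M$ is bounded on one side}, say $U/M\le L$ on $(0,r)$. Fix $p_0\in(0,r)$, and put
$$
m=\max_{[0,p_0]}\Delta\ge0,\qquad c=1/\max_jz_j(0,R(p_0))>0 .
$$
For $p\ge p_0$ we have $R(p)\le R(p_0)$, so (\ref{mean}) holds with this $c$. Let $\theta_+$ and $\theta_-$ be the suprema of $(\Delta-m)^+/M$ over $(0,r)$ and $(l,S)$, respectively. Both lie in $[0,1]$.

The function $F=\Delta-m-\theta_-N_c$ is nonpositive on $(l,p_0]$, and $F(p)\le\mu_p(F)$ for $p>p_0$. Suppose that $F$ has a positive maximum over some $[0,b]$, attained at $p$. Then $F(p)\le\mu_p((0,p])\,F(p)<F(p)$, which is impossible. So $F\le0$. By Jensen's inequality, $M_c\le ML/(L+c)$ on $(0,r)$. Therefore
$$
\theta_+\le\frac L{L+c}\,\theta_- .
$$
The mirror argument with $c=0$, applied to $\Delta-m-\theta_+M$ at all $q<S$, gives $\theta_-\le\theta_+$. Hence $\theta_+=\theta_-=0$, that is, $\Delta\le m$ on $\I$.

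If $m>0$, then $\Delta(p)=m$ for some $p\in(0,p_0]$. The first relation in (\ref{mean}) then forces $\Delta=m$ on $(l,p]$, although $\Delta(0)=0$. So $m=0$. \qed
\end{proof}

\noindent\emph{Proof of Theorem \ref{two}.}
i) \emph{The map is well defined and injective.} Let $\s$ be a volatility. By the implicit function theorem $R\in C^1(0,r)$, and (\ref{crit}) implies $R(0+)=\infty$. By Lemma \ref{fix}, $(1/R)'=xv$, where $v=w/\eps(x,R(x))$. This function is positive and continuous, and $v(0+)=2w(0)=4/\s^2(0)$ by (\ref{asym}). Together with the mirror statement this gives (\ref{v1})--(\ref{v3}). These relations clearly determine $v$. Injectivity follows from Lemma \ref{uniq}.

\smallskip
ii) \emph{An invariant set.} Now let a positive continuous $v$ be given, and define $R$ by (\ref{v1}), (\ref{v2}). For a weight $w$, let $\eps_w(x)$ equal $\eps(x,R(x))$ for $x>0$, its mirror analogue for $x<S$, and $1/2$ on $[S,0]$. Put $Tw=v\eps_w$, so that $Tw\le v$. We need a lower bound which is preserved by $T$.

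Fix $b>0$ with $[S-2b,2b]\subset\I$, and let $0<\delta<\min(1/2,b^2)$. Suppose that
\begin{equation}\label{hyp}
w\le v\ \mbox{ on }\I,\qquad w\ge\delta v\ \mbox{ on }[S-\sqrt\delta,\sqrt\delta].
\end{equation}
Fix $x>0$, and put $\rho=R(x)$ and $h^2=\rho\max_{[-2b,x]}v$. On $[-2b,x]$ we have $z'\le h^2-z^2$. Comparison with the supersolution $h+1/(y+2b)$ gives
$$
z(y,\rho)\le Z(x):=h+1/b,\qquad -b\le y\le x .
$$
Let $u=\psi/\psi(x)$ and $J=\rho\int_{-b}^xwu^2$. On $[0,x]$ we have $u\ge e^{-xZ(x)}$. From this and (\ref{id}),
\begin{equation}\label{J}
\eps_w(x)\ge\frac J{z(x,\rho)},\qquad J\ge\delta R(x)\,e^{-2xZ(x)}\int_0^{\min(x,\sqrt\delta)}v .
\end{equation}
For $x>\sqrt\delta$, let $\kappa(x)$ be the last expression divided by $Z(x)$. Then $\eps_w(x)\ge\kappa(x)$, and $\kappa$ does not depend on $w$.

Now let $x\le\sqrt\delta$. Below, $C$ denotes various constants which depend only on $v$ and $b$. The product $x^2R(x)$ lies between two positive constants on $(0,b]$. So $Z(x)\le C/x$, and (\ref{J}) gives $J\ge\delta/(Cx)\ge x/C$. We have $((u')^2)'=2\rho wu^2z$, and $u'(-b)\le1/b$ by convexity. Hence
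$$
z(x,\rho)^2\le b^{-2}+2Z(x)J\le CJ/x,\qquad \eps_w(x)\ge\sqrt{xJ/C}\ge\sqrt\delta/C .
$$
The same estimates hold to the left of $S$. Fix $\delta$ so small that $\sqrt\delta/C\ge\delta$ on both sides, and put $\kappa=\delta$ on $[S-\sqrt\delta,\sqrt\delta]$.

We have shown that (\ref{hyp}) implies $\eps_w\ge\kappa$ on $\I$, where $\kappa$ is locally bounded away from zero. Taking $w=v$ we see that $\kappa<1$. So the nonempty set
$$
\CC=\{w\mbox{ measurable}:\ \kappa v\le w\le v\}
$$
consists of weights, and $T$ maps it into itself.

\smallskip
iii) \emph{A fixed point.} Give $\CC$ the weak* topology of the ratios $w/v\in L^\infty(\I)$. It is then convex, compact and metrizable. By Lemma \ref{cont}(a), its mirror image and dominated convergence, $T$ is continuous. The Schauder--Tychonoff theorem yields a weight $w=v\eps_w$. It equals $v/2$ on $[S,0]$, and it is continuous except possibly at $S$ and $0$. For $x>0$ the equality $w=v\eps_w$ is (\ref{fp}). So, by Lemma \ref{fix} and its mirror image, $w$ has the critical rate $R$.

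\smallskip
iv) \emph{Continuity.} Put $w_0=v(0)/2$, so that $x^2R(x)\to1/w_0$ as $x\downarrow0$. If $S<0$, Lemma \ref{origin} gives $w(0+)=w_0$, and its mirror image gives continuity at $S$.

Let $S=0$. Every sequence $\lambda_n\downarrow0$ has a subsequence along which $w(\lambda_n\,\cdot)$ converges weak* to a weight on $\R$. By Lemma \ref{cont}(b) and its mirror image, this weight has the critical rate $1/(w_0t^2)$ at every $t\ne0$. The same is true of the constant $w_0$. By Lemma \ref{uniq} the limit equals $w_0$, and then Lemma \ref{cont}(b) gives $\eps_w(\pm\lambda_n)\to1/2$ along the subsequence. Thus $w(0\pm)=w_0$.

In both cases $\s=\sqrt{2/w}$ is a volatility which satisfies (\ref{v1})--(\ref{v3}). \qed

\begin{remark}
For $S=I$, the only relation between the two curves is that $(x-I)^2R(x)$ has the same limit $\s^2(I)/2$ from both sides of $I$. For $S<I$, the volatilities with given curves are parametrized by their restrictions to $[S,I]$. These are arbitrary positive continuous functions with prescribed values at the two ends.
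\end{remark}

\begin{remark}
The absence of drift is used in an essential way in (\ref{bal}). We make no claim about the two-sided problem with nonzero drift.
\end{remark}

\begin{example}
Let $\I=(0,\infty)$, $S=I$ and $dX_t=\nu X_t\,dW_t$. The formula $x=I\beta/(\beta-1)$, with the two roots of $\frac12\nu^2\beta(\beta-1)=\rho$, gives both thresholds, and
$$
R(x)=\frac{\nu^2Ix}{2(x-I)^2},\qquad v(x)=\frac{2(x+I)}{\nu^2Ix^2}.
$$
By Example 1, infinitely many driftless diffusions share the investment thresholds of this process. By Theorem \ref{two}, no other one with continuous volatility shares its abandonment thresholds as well. Now replace $v$ on $(0,I)$ by the constant $4/(\nu I)^2$. We obtain exactly one volatility for which the investment thresholds are still those of geometric Brownian motion, while the abandonment thresholds are those of arithmetic Brownian motion, $I-\nu I/\sqrt{2\rho}$ for $\rho>\nu^2/2$.
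\end{example}

\end{document}
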